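\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal L_N}
\newcommand{\cD}{\mathcal D_N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C_a}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\begin{center}
{\bf\Large A short proof of the oracle inequality for the\\[4pt]
synthetic heterogeneous-effects LASSO}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract}
The main theorem of Ye et al.\ (2026) is an oracle inequality for a two-penalty LASSO in generalized linear models with approximately represented cluster effects. We give a proof that adds three elementary inequalities and completes a square. It neither compares the approximation error with the estimation error nor reruns the argument for a localized estimator. Under the original hypotheses it yields the original bound times an explicit factor, which equals one wherever the original proof applies, and always in the linear model. For logistic and Poisson regression the factor can be removed, for any approximation error, under a standard sparsity restriction. The original statement omits this restriction, and we show by a logistic example that it is false without it. The same argument proves the target-shift theorem of Ye et al.\ exactly as stated.
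\end{quotation}

\section{Introduction}

When observations come in clusters, a sparse regression may use covariates to imitate the unobserved cluster intercepts. \citet{ye} counter this by adding cluster-constant columns with their own penalty, and call the result the generalized synthetic heterogeneous-effects LASSO (GSHEL). Their main result, Theorem~2, bounds its excess loss and weighted $\ell_1$ error by an approximation error plus a sparse estimation error. This paper simplifies the proof and corrects the range in which the bound holds.

Existing proofs of such bounds deal with two obstacles. First, the approximation error can push the estimation error outside the cone on which a restricted eigenvalue (RE) condition \citep{brt} is assumed. The usual remedy, which Ye et al.\ follow, compares the approximation error with the error on the active set and argues separately in the two cases, on an enlarged cone. Second, a nonlinear loss is curved only near the target. The usual remedy runs the argument for a convex combination of the estimator and the target, and then returns to the estimator \citep{vdg08}. The closest complete treatments we know, \citet[Chapter~6]{bvdg} and \citet[Theorems~2.1 and~2.2]{vdg13}, use both devices. \citet{hz} treat weighted penalties when the penalty dominates the entire score, so that the first obstacle is absent.

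Our proof dispenses with both devices. We bound the change in the penalty by an inequality that is valid on and off the cone. We write the curvature bound with a factor that makes it valid at every distance from the target, and read off the size of that factor from the final inequality. Each ingredient has a precedent. The penalty inequality is a variational source condition in the sense of inverse problems \citep{hkps,bfh}. For least squares it is essentially the compatibility factor of \citet{bcw} and \citet{dhl}, so we claim no novelty in the linear case. Extending a local curvature bound by convexity appears in \citet{lw}, and our estimate of the score is the one Ye et al.\ use. The contribution is to combine these into a single computation for a locally curved, misspecified model.

The computation also exposes a missing hypothesis. Ye et al.\ assume curvature on an $\ell_1$ ball and apply it at the estimator, without showing that the estimator lies in that ball. Earlier analyses secure this step by taking the sparsity to be at most a small multiple of $\sqrt{N/\log p}$ \citep{bach,vdgm}. We show that for the usual exponential families this restriction suffices, with no condition on the approximation error. We also give an example, which we have not seen elsewhere, in which the theorem fails without it.

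Section~2 describes the estimator and the claimed rates. Section~3 states the results, and Section~4 discusses their scope. All proofs are in the supplementary material; the main one is Section~\ref{pf:main}.

\section{Synthetic adjustment and its oracle rates}

\subsection{Model and notation}

There are $N$ observations $(X_{ij},Y_{ij})$ in clusters $i=1,\dots,m$, with $X_{ij}\in\mathbb R^p$. The response follows a canonical exponential family with cumulant function $b$ and natural parameter $X_{ij}^\top\beta^0+\alpha_i$. Cluster $i$ has a vector $B_i\in\mathbb R^{p_0}$ of synthetic covariates, for instance its covariate means. Let $W$ have rows $W_{ij}^\top=(X_{ij}^\top,B_i^\top)$, write $\theta=(\beta^\top,\gamma^\top)^\top$, and put $\|z\|_N=N^{-1/2}\|z\|_2$ for $z\in\mathbb R^N$.

\subsection{The GSHEL estimator}

For $\lambda_1,\lambda_2>0$, the estimator $\hat\theta$ is any minimizer of $F=\cL+P$, where
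\[
\cL(\theta)=\frac1N\sum_{i,j}\bigl\{b(W_{ij}^\top\theta)-Y_{ij}W_{ij}^\top\theta\bigr\},
\qquad
P(\theta)=\lambda_1\|\beta\|_1+\lambda_2\|\gamma\|_1 .
\]
The target $\theta^0$ has blocks $\beta^0$ and $\gamma^0$, with $M_1$ and $M_2$ nonzero entries, and $\cM$ denotes its support. Put $\eta_{ij}=W_{ij}^\top\theta^0$, $\delta_i=\alpha_i-B_i^\top\gamma^0$, and
\[
\Delta_N^2=\frac1N\sum_{i,j}\delta_i^2,\qquad
s_N=M_1\lambda_1^2+M_2\lambda_2^2,\qquad
\lmin=\min(\lambda_1,\lambda_2).
\]
The excess loss is
$\cD(\theta,\theta^0)=\cL(\theta)-\cL(\theta^0)-\nabla\cL(\theta^0)^\top(\theta-\theta^0)\ge0$.
Theorem~2 of \citet{ye} asserts that
\begin{equation}\label{rates}
\cD(\hat\theta,\theta^0)=O_p(\Delta_N^2+s_N),\qquad
P(\hat\theta-\theta^0)=O_p(\Delta_N^2+s_N),
\end{equation}
and hence that $\|\hat\beta-\beta^0\|_1=O_p\{(\Delta_N^2+s_N)/\lambda_1\}$.

\section{Theoretical properties}

\subsection{Regularity conditions}

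We keep the labels (C1)--(C4) of Ye et al.\ and write (B) for the curvature hypothesis in their theorem.

\begin{description}
\item[(C1)] \textit{Dictionary.} The $B_i$ depend only on the covariates and cluster labels.
\item[(C2)] \textit{Approximation.} $\alpha_i=B_i^\top\gamma^0+\delta_i$, where $\gamma^0$ has $M_2$ nonzero entries.
\item[(C3)] \textit{Restricted eigenvalue.} For constants $a>1$ and $\kappa,r>0$,
\[
u^\top\nabla^2\cL(\theta)u\ge\kappa\|u\|_2^2
\]
whenever $\|\theta-\theta^0\|_1\le r$ and $u\in\cC=\{u:P(u_{\cM^c})\le aP(u_\cM)\}$.
\item[(C4)] \textit{Score.} Let $g=N^{-1}\sum_{i,j}W_{ij}\{b'(\eta_{ij})-b'(\eta_{ij}+\delta_i)\}$. The two blocks of $\nabla\cL(\theta^0)-g$ have sup-norms at most $c_s\lambda_1$ and $c_s\lambda_2$, for a constant $0<c_s<\rho=(a-1)/(a+1)$.
\item[(B)] \textit{Curvature.} There are constants $0<c_-\le c_+$ with $c_-\le b''\le c_+$ at $W_{ij}^\top\theta$ whenever $\|\theta-\theta^0\|_1\le r$, and on each segment from $\eta_{ij}$ to $\eta_{ij}+\delta_i$.
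\end{description}

Conditions (C1) and (C2) serve only to identify $g$ as the conditional mean of the score. The bound $c_s<\rho$ makes explicit the original requirement that $c_s$ be sufficiently small, and we write $\varepsilon=\rho-c_s$. The conditions are assumed on an event whose probability tends to one, and our upper bounds hold deterministically on that event.

Ye et al.\ also take the columns of $W$ to have $\|\cdot\|_N$-norm at most one, and
\begin{equation}\label{scaling}
\lambda_1\asymp\sqrt{\log p/N},\qquad \lambda_2\asymp\sqrt{\log p_0/N},\qquad s_N=o(1).
\end{equation}
The upper bounds in this section do not need these assumptions, and the counterexample satisfies them.

\subsection{Oracle properties}

\begin{theorem}\label{main}
Assume (C1)--(C4) and (B), and let
\[
\Gamma=\max\Bigl\{1,\frac{\|\hat\theta-\theta^0\|_1}{r}\Bigr\},\qquad
R_N=\frac{4c_+^2}{c_-}\Delta_N^2+\frac{16}{\kappa}s_N .
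\]
Then
\begin{enumerate}
\item[(I)] $\cD(\hat\theta,\theta^0)+2\varepsilon P(\hat\theta-\theta^0)\le\Gamma R_N$;
\item[(II)] $\Gamma=1$ if $R_N<2\varepsilon r\lmin$.
\end{enumerate}
Consequently, \eqref{rates} holds whenever $\Gamma=O_p(1)$.
\end{theorem}

Part (I) uses only the original hypotheses. The original proof applies (B) and (C3) on the whole segment from $\theta^0$ to $\hat\theta$, which presupposes $\Gamma=1$, so part (I) contains everything that proof establishes. In the linear model $b''\equiv1$ and we may take $r=\infty$. Then $\Gamma=1$, and \eqref{rates} holds as stated; this includes Proposition~1 of Ye et al. For any $b$, part (II) gives \eqref{rates} when $\Delta_N^2+s_N=o(\lmin)$.

The restriction on $\Delta_N$ disappears if we change one of the three inequalities in the proof. For this we need the curvature bounds on slightly longer segments.

\begin{description}
\item[(B$'$)] For a constant $\tau\in(0,1]$, $c_-\le b''\le c_+$ on each segment from $\eta_{ij}$ to $\eta_{ij}+(1+\tau)\delta_i$.
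\end{description}

For the logistic, Poisson and gamma families this is no additional assumption. There $\{\eta:c_-\le b''(\eta)\le c_+\}$ lies in a compact interval inside the open natural parameter space. Since $b''$ is continuous and positive on a slightly larger compact interval, (B) implies (B$'$) with other constants.

\begin{proposition}\label{anydelta}
Assume (C1)--(C4) and (B$'$), and let $w=\tau c_-/(c_++\tau c_-)$. If
\begin{equation}\label{sparse}
s_N\le\tfrac18\,\varepsilon\kappa w r\,\lmin ,
\end{equation}
then
\[
w\,\cD(\hat\theta,\theta^0)+\varepsilon P(\hat\theta-\theta^0)\le4c_+\Delta_N^2+\frac{8s_N}{\kappa w}.
\]
Consequently, \eqref{rates} holds for every size of $\Delta_N$.
\end{proposition}

Under \eqref{scaling} with $\lambda_1\asymp\lambda_2$, condition \eqref{sparse} says that $M_1+M_2$ is at most a small multiple of $\sqrt{N/\log p}$. This matches condition (5.3) of \citet{vdgm}.

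\subsection{Necessity of a sparsity restriction}

Condition \eqref{sparse} cannot be weakened to $s_N=o(1)$, or even to $s_N=O(\lmin)$.

\begin{proposition}\label{counter}
Fix $a>1$, $0<r<\infty$ and $0<c_s<\min(\rho,1/2)$. As $d\to\infty$ through powers of two, there are logistic models that have the cluster means as dictionary, have all entries of $W$ in $[-1,1]$, and satisfy (C1)--(C4), (B), (B$'$), \eqref{scaling} and
\[
\Delta_N=0,\qquad s_N=4\lmin=16/d,\qquad \lambda_1=\lambda_2,
\]
for which, with probability tending to one,
\begin{enumerate}
\item[(I)] $\cD(\hat\theta,\theta^0)\ge\kappa r\,d^{-2/3}/96$;
\item[(II)] $P(\hat\theta-\theta^0)\ge\lambda_1\|\hat\beta-\beta^0\|_1\ge d^{-2/3}/3$.
\end{enumerate}
\end{proposition}

Thus each conclusion of Theorem~2 of Ye et al., read literally, fails by a factor of order at least $d^{1/3}$. Because $g=0$ in the example, the same is true of their Corollary~2.

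\subsection{Target shift and the marginal working parameter}\label{other}

When the penalty dominates the entire score, condition (B) is unnecessary and the constant in the score bound may equal $\rho$.

\begin{corollary}\label{cor}
Let $\theta^0$ be any vector at which (C3) holds, and suppose that the blocks of $\nabla\cL(\theta^0)$ have sup-norms at most $\rho\lambda_1$ and $\rho\lambda_2$. Then
\[
\cD(\hat\theta,\theta^0)\le\frac{8s_N\Gamma}{\kappa},\qquad
P(\hat\theta-\theta^0)\le\frac{4(1+a)s_N\Gamma}{\kappa},
\]
and $\Gamma=1$ if $4(1+a)s_N<\kappa r\lmin$.
\end{corollary}

Taking $\theta^0$ to be the structural parameter or the marginal working parameter gives Corollary~2 or Theorem~3 of Ye et al., with this sparsity restriction added.

Their target-shift result, Theorem~1, needs no amendment. It concerns the ordinary LASSO in the model $Y=X\beta^\star+r^\star+\epsilon$, where $\beta^\star$ has $M^\star$ nonzero entries. The RE condition is used with $a=3$, and $\|X^\top\epsilon/N\|_\infty\le\lambda/4$. Our proof never uses that $\delta$ is constant within clusters. We may therefore apply Theorem~\ref{main} with the single block $W=X$, $\theta^0=\beta^\star$, $\delta=r^\star$, $c_s=1/4$, $c_\pm=1$ and $r=\infty$. This gives their part (I):
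\[
\|X(\hat\beta-\beta^\star)\|_N^2\le8\|r^\star\|_N^2+32\lambda^2M^\star/\kappa .
\]
If also $\|X^\top r^\star/N\|_\infty\le\lambda/4$, Corollary~\ref{cor} with $\rho=1/2$ gives their part (II):
\[
\|X(\hat\beta-\beta^\star)\|_N^2\le16\lambda^2M^\star/\kappa,\qquad
\|\hat\beta-\beta^\star\|_1\le16\lambda M^\star/\kappa .
\]

\section{Discussion}

The oracle inequality for GSHEL follows from the definition of the estimator, one bound on the penalty and one on the score. It holds as stated for linear models. For logistic regression it holds under \eqref{sparse}, and in general only the constant in that condition can be improved.

{\it Euclidean neighborhoods.} The statement can also be repaired by assuming (C3) on the larger ball $\|\theta-\theta^0\|_2\le r$, which is how Ye et al.\ use it when proving their Corollary~2. Then $s_N=o(1)$ can replace \eqref{sparse} in Proposition~\ref{anydelta}. To see this, define $\Gamma$ with the Euclidean norm in Section~\ref{pf:delta}. If $\Gamma=1$, inequality \eqref{second} gives the result. If $\Gamma>1$, then \eqref{curv} gives $\|u\|_2\le2D/(\kappa r)$ for $u\in\cC$. The right side of \eqref{pen} may then be replaced by $4\sqrt{s_N}\,D/(\kappa r)$, which is eventually at most $wD/2$ and is absorbed in \eqref{second}.

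{\it What is not covered.} If (B) holds but (B$'$) does not, and $\Delta_N^2$ is not small relative to $\lmin$, we obtain only the bound with the factor $\Gamma$. We have not revisited the debiased inference of Ye et al., which takes estimation rates as a hypothesis.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\bigskip
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\section{Proofs}

Throughout, $u=\hat\theta-\theta^0$ and $D=\cD(\hat\theta,\theta^0)$.

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

The function $\cD(\cdot,\theta^0)$ is convex and vanishes at $\theta^0$. With Taylor's formula this gives, for some $t\in(0,1)$,
\[
D\ge\Gamma\,\cD(\theta^0+u/\Gamma,\theta^0)=\frac1{2\Gamma}\,u^\top\nabla^2\cL(\theta^0+tu/\Gamma)\,u .
\]
Since $\|u/\Gamma\|_1\le r$, conditions (B) and (C3) yield
\begin{equation}\label{curv}
c_-\|Wu\|_N^2\le2\Gamma D,\qquad\text{and}\qquad\kappa\|u\|_2^2\le2\Gamma D\ \text{ if }u\in\cC .
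\end{equation}
We now have three inequalities:
\begin{align}
D&\le-\nabla\cL(\theta^0)^\top u+P(u_\cM)-P(u_{\cM^c}),\label{opt}\\
P(u_\cM)-P(u_{\cM^c})+\rho P(u)&\le\sqrt{8s_N\Gamma D/\kappa},\label{pen}\\
-\nabla\cL(\theta^0)^\top u&\le c_sP(u)+c_+\Delta_N\sqrt{2\Gamma D/c_-}.\label{score}
\end{align}
Inequality \eqref{opt} follows from $F(\hat\theta)\le F(\theta^0)$ and the triangle inequality.

The left side of \eqref{pen} equals $(1-\rho)\{aP(u_\cM)-P(u_{\cM^c})\}$, which is negative off $\cC$. On $\cC$ it is at most $2P(u_\cM)\le2\sqrt{s_N}\|u\|_2$ by Cauchy--Schwarz, and \eqref{curv} applies.

For \eqref{score}, condition (C4) bounds the left side by $c_sP(u)-g^\top u$. By (B), $|b'(\eta_{ij}+\delta_i)-b'(\eta_{ij})|\le c_+|\delta_i|$, so $-g^\top u\le c_+\Delta_N\|Wu\|_N$, and \eqref{curv} applies again.

Add the three inequalities. With $A=\sqrt{8s_N/\kappa}+c_+\Delta_N\sqrt{2/c_-}$,
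\[
D+\varepsilon P(u)\le A\sqrt{\Gamma D}\le\frac D2+\frac{\Gamma A^2}2 .
\]
Since $A^2\le R_N$, this proves (I). If $\Gamma>1$, then $P(u)\ge\lmin\|u\|_1=\lmin r\Gamma$, so (I) forces $2\varepsilon r\lmin\le R_N$. This proves (II). \hfill$\square$

\subsection{Proof of Proposition \ref{anydelta}}\label{pf:delta}

Inequalities \eqref{opt} and \eqref{pen} did not use (B), so we need only replace \eqref{score}. Fix $(i,j)$, write $\delta=\delta_i$, and let
\[
\psi(z)=b(\eta_{ij}+z)-b(\eta_{ij})-b'(\eta_{ij})z\ge0 .
\]
By (B$'$), $\psi'(\delta)=v_1\delta$ and $\psi'((1+\tau)\delta)=(v_1+\tau v_2)\delta$ for some $v_1,v_2\in[c_-,c_+]$. The convex function $\psi$ lies above its tangent at $(1+\tau)\delta$ and is nonnegative there, so
\[
\psi(z)\ge(v_1+\tau v_2)\,\delta\,\{z-(1+\tau)\delta\}\qquad\text{for all }z .
\]
Multiplying by $v_1/(v_1+\tau v_2)\le1-w$ gives $\psi'(\delta)z\le(1-w)\psi(z)+2c_+\delta^2$. Take $z=W_{ij}^\top u$ and average over $(i,j)$ to obtain
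\[
-g^\top u\le(1-w)D+2c_+\Delta_N^2 .
\]
Together with (C4), \eqref{opt} and \eqref{pen}, this yields
\begin{equation}\label{second}
wD+\varepsilon P(u)\le2c_+\Delta_N^2+\sqrt{8s_N\Gamma D/\kappa}
\le2c_+\Delta_N^2+\frac{wD}2+\frac{4s_N\Gamma}{\kappa w}.
\end{equation}
Since $\Gamma\le1+P(u)/(r\lmin)$, condition \eqref{sparse} bounds the last term by $4s_N/(\kappa w)+\varepsilon P(u)/2$. Rearranging proves the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{counter}}

We construct a direction that lowers the penalty while changing only a small fraction of the linear predictors. We use the inequality of \citet{hoeffding}: a sum of $n$ independent centered variables, each confined to an interval of length $L$, exceeds $x$ in absolute value with probability at most $2\exp\{-2x^2/(nL^2)\}$. Throughout, $d$ is a large power of two.

\medskip\noindent{\it The design.}
Define Hadamard matrices by $H_1=(1)$ and
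$H_{2k}=\left(\begin{smallmatrix}H_k&H_k\\H_k&-H_k\end{smallmatrix}\right)$.
Let $m$ be the least power of two with $m\ge c_s^{-2}d^2\log d$. Then $H_m^\top H_m=mI$, the first $d$ columns of $H_m$ consist of $m/d$ stacked copies of $H_d$, and $H_d\mathbf 1=(d,0,\dots,0)^\top$.

Take $m$ clusters of size two. Let $X_{i1}^\top$ be the $i$th row of $H_m$, let $X_{i2}=0$, and let $B_i=X_{i1}/2$ be the cluster mean. Then $N=2m$, $p=p_0=m$, and
\[
\frac1NW^\top W=\frac14\begin{pmatrix}2I&I\\I&I\end{pmatrix}\succeq\frac1{12}I .
\]
Set $\lambda_1=\lambda_2=\lambda=4/d$, which is of order $\sqrt{\log p/N}$.

\medskip\noindent{\it The coefficients.}
There is a vector $f\in\{1,-2\}^d$ with
\[
\|H_df\|_\infty\le3\sqrt{d\log d},\qquad\sum_{k=1}^d\operatorname{sign}(f_k)\ge d/4 .
\]
Indeed, draw the entries independently with $\Pr(f_k=1)=2/3$, so that they are centered. The first requirement fails with probability at most $2/d$, by Hoeffding's inequality and a union bound. The second holds with probability tending to one, because the signs have mean $1/3$.

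Fix such an $f$. Put $t=d^{-2/3}$, $\beta^0=(tf^\top,0^\top)^\top$, $\gamma^0=0$ and $\alpha=0$, and let the responses be independent. Then $M_1=d$, $M_2=0$, $s_N=16/d$, $\delta=0$ and $g=0$.

\medskip\noindent{\it The conditions.}
Conditions (C1), (C2) and \eqref{scaling} are immediate. We have $|\eta_{ij}|\le3d^{-1/6}\sqrt{\log d}\le1$, so $|W_{ij}^\top\theta|\le1+r$ whenever $\|\theta-\theta^0\|_1\le r$. Hence (B) and (B$'$) hold with $c_-=b''(1+r)$ and $c_+=1/4$. Condition (C3) holds with $\kappa=c_-/12$, for all vectors and not only those in $\cC$.

Each of the $2m$ coordinates of $\nabla\cL(\theta^0)$ exceeds $c_s\lambda$ in absolute value with probability at most $2\exp(-2Nc_s^2\lambda^2)\le2d^{-64}$. Thus (C4) holds with probability tending to one, and we work on that event.

\medskip\noindent{\it The lower bounds.}
Let $v$ equal $-t$ on $\cM$ and zero elsewhere. The vector $Wv$ has exactly $m/d$ nonzero entries, each equal to $-td$. The logistic loss is $1$-Lipschitz in the linear predictor, so
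\[
\cL(\theta^0+v)-\cL(\theta^0)\le\frac t2,
\qquad\text{while}\qquad
P(\theta^0+v)-P(\theta^0)=-\lambda t\sum_{k=1}^d\operatorname{sign}(f_k)\le-t .
\]
Therefore $F(\theta^0)-F(\hat\theta)\ge t/2$. On the other hand, convexity, (C4) and $c_s\le1/2$ give
\[
F(\theta^0)-F(\hat\theta)\le c_sP(u)+P(u_\cM)-P(u_{\cM^c})
\le\frac\lambda2\bigl(3\|u_\cM\|_1-\|u_{\cM^c}\|_1\bigr).
\]
It follows that $\lambda\|u_\cM\|_1\ge t/3$ and $\|u\|_1\le4\|u_\cM\|_1$. The first inequality proves (II), since $\cM$ lies in the $\beta$ block.

Finally, $\|u_\cM\|_1\ge d^{1/3}/12>r$, so $\Gamma\le4\|u_\cM\|_1/r$. Since $\|u\|_2^2\ge\|u_\cM\|_1^2/d$, the second inequality of \eqref{curv}, valid here for every $u$, gives
\[
D\ge\frac{\kappa\|u\|_2^2}{2\Gamma}\ge\frac{\kappa r\|u_\cM\|_1}{8d}\ge\frac{\kappa r}{96}\,d^{-2/3}.
\]
This proves (I). \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Now $-\nabla\cL(\theta^0)^\top u\le\rho P(u)$, so by \eqref{opt} the left side of \eqref{pen} is at least $D\ge0$. Hence $u\in\cC$ and $D\le8s_N\Gamma/\kappa$. By \eqref{curv},
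\[
P(u)\le(1+a)P(u_\cM)\le(1+a)\sqrt{2s_N\Gamma D/\kappa}\le4(1+a)s_N\Gamma/\kappa .
\]
If $\Gamma>1$, then $P(u)\ge\lmin r\Gamma$, which forces $\kappa r\lmin\le4(1+a)s_N$. \hfill$\square$

\end{document}
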